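# An Asymptotically Sharp Refit Threshold for K-Leave-One-Out Predictive Inference under Bounded Feedback Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

JAW-KLOO lowers the cost of predictive inference under covariate shift by refitting only $K$ of the $n$ leave-one-out models, those of the points with the largest weights. We study how far a better choice of refits can go. First, for $1/(K+1)<\alpha\le1/2$, its stated $1-2\alpha$ guarantee fails in general. Under standard covariate shift its worst-case coverage is $(1-2\alpha+o(1))K/n$ as $K\to\infty$, and no deterministic symmetric choice made from the training sample does better to this order. Second, we find the refit cost of feedback for black boxes whose likelihood ratios are known and at most $B$. Let $\alpha\to0$, $B\to\infty$, $\alpha n/B\to\infty$ and $\alpha K/B\to\kappa\in(0,\infty)$, and consider instances whose full and leave-one-out fits equal a fixed model with high probability. A $K$-refit method with distribution-free coverage $1-\alpha$ can be as tight there as the oracle interval with miscoverage $c\alpha$ if $c<\psi(\kappa)$, and no such method can if $c>\psi(\kappa)$. Here $\psi(\kappa)$ is the largest root of $\psi=1-e^{-\kappa\psi}$, so there is a phase transition at $K=B/\alpha$. If feedback is ruled out in advance, the budget need not grow with $B$.

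## 1. Introduction

**Motivation for choosing refits carefully** In model-guided design, a model fitted to the training data chooses the distribution of the next input. The likelihood ratios needed for calibration then depend on the training data, and each leave-one-out ratio costs a refit. Anonymous (2023) proposes JAW-FCS, which uses $n$ refits, and a relaxation, JAW-KLOO, which uses only $K$. It matters which $K$ are chosen. If the likelihood ratio takes the values $0$ and $B$, a uniform sample of $K$ points contains only about $K/B$ points of nonzero weight. That paper focuses on refitting the points of largest weight.

**Two purposes of a refit** A leave-one-out refit reveals a residual. It also tests whether the design was fitted to the point left out. For the first purpose, sampling in proportion to the weights removes the factor $B$. For the second it does not, because a design that has steered away from an observed failure gives that failure a small weight. We show that this second purpose costs about $B/\alpha$ refits however they are chosen, and that the cost is added to the cost of calibration rather than multiplying it.

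*Table 1. Summary of results. The last two rows concern quiet instances (Section 2.3) in the limit $\alpha\to0$, $B\to\infty$, $\alpha n/B\to\infty$.*

| Choice of $K$ refits | Shift | Best possible result |
|---|---|---|
| Deterministic and symmetric, in JAW-KLOO | Standard | Worst-case coverage $(1-2\alpha+o(1))K/n$ |
| Proportional to the weights | Standard | Valid, and as tight as the level-$c\alpha$ oracle for all $c<1$ once $\alpha K\to\infty$ |
| Arbitrary | Feedback | Valid, and as tight as the level-$c\alpha$ oracle up to $c=\psi(\alpha K/B)$ |

We make three contributions.

- We find the worst-case coverage of largest-weight JAW-KLOO under standard covariate shift, to leading order. This refutes Theorem 4.1 of Anonymous (2023) for that rule. Every other deterministic symmetric rule fails as badly (Theorem 3.1).
- We give a leave-one-out method, *audited KLOO*, with a finite-sample guarantee for every symmetric black box under feedback covariate shift with weights at most $B$ (Theorem 4.2).
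- We prove a finite-sample lower bound for all methods with $K$ refits, including adaptive and randomized ones (Theorem 5.1). As $\alpha\to0$ and $B\to\infty$ it matches audited KLOO, including the constant (Corollary 5.2).

## 2. Background and Related Work

### 2.1. Standard and Feedback Covariate Shift

Inputs lie in $\mathbb R^d$ and labels in $\mathbb R$. A *black box* $\mathcal A$ maps a finite multiset $D$ of labeled points to a predictor $\widehat\mu_D$ and a probability density $w(\cdot;D)$ with respect to $P_X$. An *instance* is a triple $(P_X,P_{Y|X},\mathcal A)$. Feedback covariate shift (FCS; Fannjiang et al., 2022) is the model

$$Z_1,\dots,Z_n\overset{\text{i.i.d.}}{\sim}P_X\times P_{Y|X},\qquad Z_{n+1}\mid Z_{1:n}\sim\big(w(\cdot;Z_{1:n})P_X\big)\times P_{Y|X},$$

where $Z_i=(X_i,Y_i)$. Standard covariate shift (SCS) is the case where $w(\cdot;D)=w$ does not depend on $D$. We write $Z_{-j}$ for the training sample without point $j$, $\widehat\mu_{-j}$ for the predictor fitted to it, and $R_j=|Y_j-\widehat\mu_{-j}(X_j)|$. All maps are assumed measurable.

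### 2.2. JAW-KLOO

Given a set $S$ of $K$ training indices, JAW-KLOO under SCS assigns masses $\tilde w_j\propto w(X_j)$, summing to one, to $j\in S\cup\{n+1\}$. With $Q_\beta$ the level-$\beta$ quantile, its interval at $x=X_{n+1}$ is

$$\Big[Q_\alpha\Big(\sum_{j\in S}\tilde w_j\delta_{\widehat\mu_{-j}(x)-R_j}+\tilde w_{n+1}\delta_{-\infty}\Big),\ Q_{1-\alpha}\Big(\sum_{j\in S}\tilde w_j\delta_{\widehat\mu_{-j}(x)+R_j}+\tilde w_{n+1}\delta_{+\infty}\Big)\Big].\tag{1}$$

This is equations (9)–(10) of Anonymous (2023). As in JAW (Prinster et al., 2022), we include the test point in the normalization and put its mass at the conservative end.

### 2.3. Refit Budgets and Oracle Intervals

A *$K$-refit method* sees $P_X$, $Z_{1:n}$, $\mathcal A(Z_{1:n})$ and $X_{n+1}$. It calls $\mathcal A$ on at most $K$ further datasets and returns a set $\widehat C\subseteq\mathbb R$. It may be randomized, and each call may depend on everything seen so far. It is a *leave-one-out method* if it only calls $\mathcal A$ on datasets $Z_{-j}$. It is *$(\alpha,B)$-valid* if $\mathbb P\{Y_{n+1}\in\widehat C\}\ge1-\alpha$ on every FCS instance with $w\le B$.

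We measure tightness on the easiest instances. Fix a predictor $\mu^\circ$ and a density $w^\circ\le B$. An instance with $w\le B$ is

- *static* if $\mathcal A$ returns $(\mu^\circ,w^\circ)$ on every dataset, and
- *quiet* if, with probability at least $1-1/n$, the full fit and all $n$ leave-one-out fits equal $(\mu^\circ,w^\circ)$.

Let $q_a$ be the $1-a$ quantile of $|Y-\mu^\circ(X)|$ under $(w^\circ P_X)\times P_{Y|X}$. The *level-$a$ oracle interval* is

$$C^*_a=[\mu^\circ(X_{n+1})-q_a,\ \mu^\circ(X_{n+1})+q_a].$$

Our upper and lower bounds are both expressed through

$$\Phi_K(a)=\frac{1-e^{-aK/B}}{a}.$$

### 2.4. Related Work

Tibshirani et al. (2019) introduced weighted conformal prediction. Fannjiang et al. (2022) extended it to FCS, and Prinster et al. (2024) and Barber & Tibshirani (2025) give more general frameworks. When a black-box design uses all the data, these constructions refit at every candidate label. Barber et al. (2021) introduced the jackknife+ and jackknife-minmax and showed that the factor two in $1-2\alpha$ is needed. We use their minmax argument and adapt the idea of their example. Prinster et al. (2022) weighted the jackknife+ for SCS, and Cong & Liu (2026) accelerate the unweighted version by approximating the refits.

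Sampling in proportion to weights is not new. Park et al. (2022) use rejection sampling for calibration under SCS, and Magnusson et al. (2019) subsample leave-one-out terms with unequal probabilities. Kim & Barber (2023) and Luo & Barber (2024) prove limits on black-box tests of stability. From them we take the device of a black box whose behavior depends on data the analyst cannot guess. We know of no earlier result that identifies the threshold $B/\alpha$ or the curve $\psi$.

Three classical ideas enter our proofs: the reduction to order-invariant rules by Ramsey's theorem (as in Yao, 1981), coupling by shared exponential clocks (Angel & Spinka, 2019; Li & Anantharam, 2021), and the random-order proof of the Caro–Wei bound (Alon & Spencer, 2016).

## 3. The Limit of Deterministic Symmetric Selection

A *symmetric rule* chooses $K$ training points as a deterministic function of the unordered training sample, the ratios of its weights, and the full predictor. The largest-weight rule is an example, with ties broken by a fixed order on labeled points. Let $\mathrm{cov}(\sigma)$ be the infimum, over SCS instances, of the coverage of (1) with rule $\sigma$. The next theorem is proved in Appendix A.2.

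**Theorem 3.1.** *Let $K\le n$ and $1/(K+1)<\alpha\le1/2$. Every symmetric rule satisfies*

$$\mathrm{cov}(\sigma)\le\frac{\min\big\{K,\ (1-2\alpha)(K+1)+4+\sqrt{2K\log K}\big\}}{n+1},$$

*even if the weights must be arbitrarily close to one. The largest-weight rule satisfies*

$$\mathrm{cov}(\sigma)\ge(1-2\alpha)\frac{K+1}{n+1}.$$

**Remark 3.2.** The largest-weight rule fails even with a constant predictor. Take $X$ uniform on $[0,1]$, $Y=1-X$, $\widehat\mu\equiv0$, and $w$ strictly increasing but nearly constant. The rule selects the $K$ smallest residuals, so coverage is at most about $K/(n+1)$. For $n=192$, $K=16$ and $\alpha=0.1$ this is below $0.09$, against a stated guarantee of $0.8$. The proof in Anonymous (2023) applies a lemma about fixed index sets to a set chosen from the data.

## 4. Audited KLOO

We spend one group of refits on calibration and a second on checking the design.

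**Definition 4.1.** Fix integers $1\le k\le L\le n/B$ and $K_0\ge0$, and a tolerance $\tau\ge0$.

1. *Calibration sample.* Put each training index $j$ in $S$ independently with probability $L\,w(X_j;Z_{1:n})/n$. Return $\mathbb R$ unless $k\le|S|\le2L$.
2. *Audit.* Independently draw $K_0$ training indices, uniformly with replacement. For each such $j$, check that $w(\cdot;Z_{-j})$ and $w(\cdot;Z_{1:n})$ are within a factor $e^\tau$ of each other at $X_1,\dots,X_{n+1}$. Return $\mathbb R$ if a check fails.
3. *Interval.* Let $R_{(k)}$ be the $k$th largest of the residuals $R_j$, $j\in S$. Return
$$\Big[\min_{j\in S}\widehat\mu_{-j}(X_{n+1})-R_{(k)},\ \max_{j\in S}\widehat\mu_{-j}(X_{n+1})+R_{(k)}\Big].$$

The method uses at most $K_0+2L$ leave-one-out refits, and the same refits serve every test point. Its guarantee is proved in Appendix A.3.

**Theorem 4.2.** *Let $a=e^{4\tau}k/L$ and $K_0\ge1$. On every FCS instance with $w\le B$, audited KLOO satisfies*

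$$\mathbb P\{Y_{n+1}\notin\widehat C\}\le\frac1{\Phi_{K_0}(a)}=\frac{a}{1-e^{-aK_0/B}}.$$

*On SCS instances with $w\le B$, its miscoverage is at most $k/L$, even with $K_0=0$.*

Thus the method is $(\alpha,B)$-valid whenever $a\le\alpha\,\psi(\alpha K_0/B)$. For example, with $\alpha=0.1$, an audit of $30B$ refits permits $a=0.094$.

Validity needs no stability. Tightness does, and the next result gives a sufficient condition that allows mild feedback (proof in Appendix A.4).

**Proposition 4.3.** *Let $\tau\le1/2$, $k\le L/2$ and $w\le B$. Suppose there are a predictor $\mu^\circ$ and a density $w^\circ\le B$ such that, with probability at least $1-\delta$, for every $j\le n$:*

- *$w(\cdot;Z_{1:n})$ and $w(\cdot;Z_{-j})$ are within a factor $e^{\tau/2}$ of $w^\circ$ at $X_1,\dots,X_{n+1}$, and*
- *$|\widehat\mu_{-j}-\mu^\circ|\le\epsilon$ at $X_j$ and at $X_{n+1}$.*

*If $a',\gamma\in(0,1)$ satisfy $e^{\tau/2}a'\le(1-\gamma)k/L$, then $\widehat C\subseteq C^*_{a'}+[-2\epsilon,2\epsilon]$ with probability at least $1-\delta-9/(\gamma^2k)$.*

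## 5. A Matching Lower Bound

The audit ignores the labels, the weights and the test input. The next theorem shows that using them gains nothing to leading order in the worst case. Its proof is in Appendix A.5.

**Theorem 5.1.** *Let $n\ge2$, $1<r\le B-1$, $0<a\le1/2$, $T\ge1$ and $\epsilon>0$, and put*

$$\Gamma=4+\frac2{r-1}+\frac{B}{B-r-1/2}\,\Phi_K(a).$$

*For every $(\alpha,B)$-valid $K$-refit method there is a quiet instance on which $C^*_a\subseteq[-1,1]$ and yet*

$$\mathbb P\{\widehat C\subseteq[-T,T]\}\le\alpha\Gamma+\epsilon.$$

*For a leave-one-out method, the instance can be taken to be static.*

For $B\ge3$, take $r=2$ and use $\Phi_K(a)\le K/B$. This gives $\alpha\Gamma\le6\alpha+\alpha K/(B-5/2)$. So for small $\alpha$ and $K\ll B/\alpha$, every valid method usually returns labels arbitrarily far from the oracle interval on some quiet instance.

Say that a sequence of methods *attains* $c>0$ if $\inf\mathbb P\{\widehat C\subseteq C^*_{c\alpha}\}\to1$, where the infimum is over quiet instances. Recall that $\psi(\kappa)$ is the largest root of $\psi=1-e^{-\kappa\psi}$.

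**Corollary 5.2.** *Let $\alpha\to0$, $B\to\infty$ and $\alpha n/B\to\infty$.*

1. *Suppose $\alpha K/B\to\kappa\in(0,\infty)$. Every $c<\psi(\kappa)$ is attained by $(\alpha,B)$-valid leave-one-out methods with $K$ refits. No $c>\psi(\kappa)$ is attained by any $(\alpha,B)$-valid $K$-refit methods.*
2. *If coverage $1-\alpha$ is required only on SCS instances with $w\le B$, every $c<1$ is attained as soon as $\alpha K\to\infty$.*

The proof is in Appendix A.6.

**Remark 5.3.** The function $\psi(\kappa)$ is the survival probability of a branching process with Poisson($\kappa$) offspring. It vanishes for $\kappa\le1$, while $\psi(2)\approx0.80$, $\psi(3)\approx0.94$ and $\psi(5)\approx0.99$. For leave-one-out methods the lower bound holds on an instance with no feedback at all. The refits are spent on establishing that there is none.

## 6. Conclusion

Deterministic symmetric selection reduces the worst-case coverage of JAW-KLOO by a factor of about $K/n$. Sampling in proportion to the weights gives valid intervals under SCS at a cost that does not grow with $B$. Under FCS, about $B/\alpha$ further refits are needed, and a uniform audit is asymptotically the best way to spend them.

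The results have limits. They assume exact normalized weights. The two bounds meet only as $\alpha\to0$ and $B\to\infty$, and Theorem 5.1 is vacuous for $\alpha\ge1/4$. Audited KLOO returns $\mathbb R$ when it detects an unstable design, and we prove its tightness only under the conditions of Proposition 4.3. The exact tradeoff at fixed $\alpha$ and $B$ remains open.

## A. Proofs

### A.1. Preliminaries

Fix points $z_1,\dots,z_{n+1}$. Let $v_i$ be the weight function fitted without $z_i$. Let $v_{ij}$ and $\mu_{ij}$ be the weight function and predictor fitted without $z_i$ and $z_j$, and put $R_{ij}=|y_i-\mu_{ij}(x_i)|$.

Consider a method that treats the training points symmetrically. Let $e_i$ be its probability of missing $y_i$ when $z_i$ is the test point and the others are the training sample. A change of measure followed by symmetrization gives

$$\mathbb P\{Y_{n+1}\notin\widehat C\}=\mathbb E\Big[\frac1{n+1}\sum_{i=1}^{n+1}v_i(x_i)\,e_i\Big],\tag{2}$$

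where the expectation is over i.i.d. training-distribution points $z_1,\dots,z_{n+1}$. Replacing $e_i$ by $1-e_i$ gives the coverage.

**Lemma A.1.** *In a finite directed graph without loops, let $F(i)$ be the set of out-neighbors of $i$. Let $\mathcal N(i)$ consist of $i$ and all vertices joined to $i$ in neither direction. If $\nu$ is a measure on the vertices with $\nu(\mathcal N(i))\le s$ for all $i$, and $s,\lambda>0$, then*

$$\sum_i\nu_i\,e^{-\lambda\nu(F(i))}\le\frac{s}{1-e^{-\lambda s}}.$$

*Proof.* Discard vertices of mass zero, and give vertex $i$ an independent exponential clock $t_i$ of rate $\lambda\nu_i$. Let $E_i$ be the event that $t_i\le1$, that $t_i$ is the first clock in $\mathcal N(i)$, and that $t_j>1$ for all $j\in F(i)$.

These events are disjoint. If $j\in F(i)$, then $E_i$ needs $t_j>1$ while $E_j$ needs $t_j\le1$. If $i\ne j$ are not joined, each event needs its own clock to come first.

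Since $\mathcal N(i)$ and $F(i)$ are disjoint and $u\mapsto(1-e^{-\lambda u})/u$ is decreasing,

$$\mathbb P(E_i)=e^{-\lambda\nu(F(i))}\,\nu_i\,\frac{1-e^{-\lambda\nu(\mathcal N(i))}}{\nu(\mathcal N(i))}\ge\nu_i\,e^{-\lambda\nu(F(i))}\,\frac{1-e^{-\lambda s}}s.$$

Now use $\sum_i\mathbb P(E_i)\le1$. ∎

**Lemma A.2.** *Let $\pi_0,\dots,\pi_m$ be positive probability vectors on a finite set, and let $\xi_A$ be i.i.d. standard exponentials indexed by that set. Put $A_l=\arg\min_A\xi_A/\pi_l(A)$. Then $A_0\sim\pi_0$, and*

$$\mathbb P\{A_1=\dots=A_m=A\mid A_0=A\}^{-1}=\mathbb E_{A'\sim\pi_0}\Big[\max_{0\le l\le m}\frac{\pi_l(A')/\pi_0(A')}{\pi_l(A)/\pi_0(A)}\Big].$$

*Proof.* Up to ties, all the $A_l$ equal $A$ exactly when $\xi_{A'}>\xi_A\max_l\pi_l(A')/\pi_l(A)$ for every $A'\ne A$. Integrating over $\xi_A$, this has probability $\big(\sum_{A'}\max_l\pi_l(A')/\pi_l(A)\big)^{-1}$. The case $m=0$ gives $\mathbb P\{A_0=A\}=\pi_0(A)$. Divide the two probabilities. ∎

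### A.2. Proof of Theorem 3.1

**Step 1: The guarantee for the largest-weight rule.** Fix $z_1,\dots,z_{n+1}$ and write $W(I)=\sum_{i\in I}w(x_i)$. Let $H$ index the first $K+1$ points in the rule's order. If $i\in H$ is the test point, the rule selects the points of $H\setminus\{i\}$.

Say that $i$ beats $j$ if $R_{ij}>R_{ji}$. If (1) misses $y_i$, then the members of $H$ that $i$ does not beat, including $i$, have total weight at most $\alpha W(H)$. Let $U\subseteq H$ be the set of missed points. No two points beat each other, so

$$\tfrac12W(U)^2\le\sum_{i\in U}w(x_i)\sum_{j\in U:\ i\text{ does not beat }j}w(x_j)\le\alpha W(H)W(U).$$

Hence the covered points have weight at least

$$(1-2\alpha)W(H)\ge(1-2\alpha)\frac{K+1}{n+1}\sum_{i=1}^{n+1}w(x_i).$$

The claim follows from (2) and $\mathbb E\,w(X_1)=1$.

**Step 2: Reducing an arbitrary rule to ranks.** Identify the positive integers with distinct inputs. Let $Y\equiv0$, and let the predictor be $0$ on datasets whose size is not $n-1$. Let $w$ be proportional to a fixed increasing function with values in $[1,1+\eta]$. The rule then depends only on the training inputs.

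Color each $n$-set of integers by the set of ranks that the rule selects from it. Ramsey's theorem (Ramsey, 1930) states that a finite coloring of the $n$-subsets of an infinite set is constant on the $n$-subsets of some infinite subset. On such a subset, the rule always selects the same ranks $I\subseteq[n]$.

Let $P_X$ be uniform on the first $MN$ elements of this subset, with $N$ odd. Divide them into $M$ consecutive blocks of length $N$, and let $c(x)\in\mathbb Z_N$ be the place of $x$ in its block. At the cost of a factor $1+\eta$ in coverage, we may take $X_{n+1}\sim P_X$. As $M\to\infty$, the $n+1$ inputs lie in distinct blocks with probability tending to one. Given such blocks, which determine the ranks, the marks $c(X_j)$ are i.i.d. uniform.

**Step 3: The learner.** Fix $0\le m<K$. Let $I_1$ contain the $m$ largest elements of $I$, and let $I_0=I\setminus I_1$. For a dataset $D$ of size $n-1$, let $\mathrm{pos}(x)$ be one plus the number of its inputs below $x$. Define

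$$\widehat\mu_D(x)=\begin{cases}x/(x+1)&\text{if }\mathrm{pos}(x)\in I_0,\\ 1+\frac1N\big[\big(2c(x)+\sum_{x'\in D}c(x')\big)\bmod N\big]&\text{if }\mathrm{pos}(x)\in I_1,\\ 3&\text{otherwise.}\end{cases}$$

The test point beats a selected $j$ exactly when $\widehat\mu_{-j}(X_{n+1})-R_j>0$. Let $u$ be the number of selected points it does not beat. For small $\eta$, the inequality $1+u<\alpha(K+1)$ implies that the lower endpoint of (1) is positive, so that $Y_{n+1}=0$ is missed.

Suppose the test point has rank $i\notin I_0$ among all $n+1$ inputs. Consider a selected $j$ with training rank $l$. Relative to $Z_{-j}$, the input $X_j$ has position $l$. The test input has position $i$ if $i\le l$, and position $i-1$ if $i>l$.

- Suppose $l\in I_0$. Either $i\le l$ and the test prediction is at least $1$, or $i>l$ and $X_{n+1}>X_j$. In both cases the test point beats $j$.
- Suppose $l\in I_1$. The test position is $i$ or is at least $l$, so it is not in $I_0$. If it is not in $I_1$ either, the test point beats $j$. Otherwise it beats $j$ exactly when $(s+d_j)\bmod N>(s-d_j)\bmod N$, where $s=\sum_{h\le n+1}c(X_h)$ and $d_j=c(X_{n+1})-c(X_j)$.

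Since $m<n$, the variable $s$ and the $m$ relevant $d_j$ are i.i.d. uniform on $\mathbb Z_N$. Given $s$, the last inequality fails independently for each $j$ with probability $(N+1)/(2N)$. Also, $u=0$ unless $i\in I_1\cup(I_1+1)$. Letting $M\to\infty$, then $N\to\infty$, then $\eta\to0$ gives

$$\mathrm{cov}(\sigma)\le\frac{K-m+2m\,\mathbb P\{1+\mathrm{Bin}(m,1/2)\ge\alpha(K+1)\}}{n+1}.$$

The choice $m=0$ gives $K/(n+1)$. For the other bound take $m=\max\{0,\lfloor2\alpha(K+1)-2-\sqrt{2K\log K}\rfloor\}$. Hoeffding's inequality bounds the probability by $1/K$, so the numerator is at most

$$K-m+2\le(1-2\alpha)(K+1)+4+\sqrt{2K\log K}.\qquad∎$$

### A.3. Proof of Theorem 4.2

Fix $z_1,\dots,z_{n+1}$, with the notation of Appendix A.1. We need two definitions.

(a) For $S\subseteq[n+1]$, put $\rho_i(S)=\min_{l\in S\setminus\{i\}}R_{il}$, with $\min\emptyset=\infty$. Call $i$ *strange for $S$* if fewer than $k$ indices $j\in S\setminus\{i\}$ satisfy $R_{ji}\ge\rho_i(S)$. This property does not depend on whether $i\in S$, and it is preserved when $S$ shrinks. Let $g_i$ be the probability that $i$ is strange for the calibration sample drawn when $z_i$ is the test point.

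(b) For $i\ne j$, draw an arc $i\to j$ if $v_{ij}$ and $v_i$ fail to be within a factor $e^\tau$ at one of $x_1,\dots,x_{n+1}$. Define $F(i)$ and $\mathcal N(i)$ as in Lemma A.1.

If the interval in Definition 4.1 misses $y_i$, then $\rho_i(S)>R_{(k)}$, so $i$ is strange for $S$. The independent audit must also have avoided $F(i)$. Therefore

$$e_i\le g_i\,(1-|F(i)|/n)^{K_0}.\tag{3}$$

**Step 1: At most $k$ members of any $S$ are strange for $S$.** Among such members, choose $i$ with the smallest $\rho_i(S)$. Every other such member $j$ has $R_{ji}\ge\rho_j(S)\ge\rho_i(S)$. Since $i$ is strange, there are fewer than $k$ others.

**Step 2: Bounding the strange weight in a neighborhood.** Fix $h$. For $i\in\mathcal N(h)\setminus\{h\}$, both $v_i$ and $v_h$ are within a factor $e^\tau$ of $v_{ih}$ at all $n+1$ inputs. So for every $i\in\mathcal N(h)$, they are within a factor $e^{2\tau}$ of each other there.

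Let $S^\circ$ contain each $j\in[n+1]$ independently with probability $p_j=e^{-2\tau}Lv_h(x_j)/n$. For $i\in\mathcal N(h)$, the calibration sample of $i$ can be coupled to contain $S^\circ\setminus\{i\}$. By (a),

$$p_ig_i\le p_i\,\mathbb P\{i\text{ is strange for }S^\circ\}=\mathbb P\{i\in S^\circ\text{ and }i\text{ is strange for }S^\circ\}.$$

By Step 1, these probabilities sum to at most $k$. Since $v_i(x_i)\le e^{4\tau}np_i/L$, we obtain

$$\sum_{i\in\mathcal N(h)}v_i(x_i)\,g_i\le na.\tag{4}$$

Under SCS all the weight functions coincide. The argument then applies to all of $[n+1]$ with $\tau=0$, and (2) gives the bound $k/L$.

**Step 3: Combining the neighborhoods.** Put $\nu_i=v_i(x_i)g_i/(Bn)$. Then $\nu_i\le1/n$, so $\nu(F(i))\le|F(i)|/n$. By (4), $\nu(\mathcal N(h))\le a/B$ for every $h$. Now (3) and Lemma A.1 give

$$\frac1{n+1}\sum_iv_i(x_i)e_i\le B\sum_i\nu_i\,e^{-K_0\nu(F(i))}\le\frac a{1-e^{-aK_0/B}}.$$

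Substituting into (2) finishes the proof. ∎

### A.4. Proof of Proposition 4.3

Write $S=\{j:U_j\le Lw(X_j;Z_{1:n})/n\}$ with independent uniform variables $U_j$, and define

$$S^\pm=\{j:U_j\le e^{\pm\tau/2}Lw^\circ(X_j)/n\}.$$

On the assumed event, the audit passes and $S^-\subseteq S\subseteq S^+$.

The size of $S^-$ is binomial with mean in $[e^{-1/4}L,L]$, and that of $S^+$ is binomial with mean at most $e^{1/4}L$. By Chebyshev's inequality,

$$\mathbb P\{|S^-|<k\}+\mathbb P\{|S^+|>2L\}\le13/L+3/L\le8/k.$$

The number of $j\in S^+$ with $|Y_j-\mu^\circ(X_j)|>q_{a'}$ is binomial with mean at most $e^{\tau/2}La'\le(1-\gamma)k$. It reaches $k$ with probability at most $1/(\gamma^2k)$.

Outside these exceptional events, the method reaches its third step with $R_{(k)}\le q_{a'}+\epsilon$. Each center $\widehat\mu_{-j}(X_{n+1})$ is within $\epsilon$ of $\mu^\circ(X_{n+1})$, which gives the inclusion. ∎

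### A.5. Proof of Theorem 5.1

We construct two random instances. In the first, the design mostly avoids large labels. In the second, it appears to do so on the training points, but half of its test labels are large. We bound how often $K$ refits can tell the two apart.

(a) *Labels.* Put $b=B-r\ge1$, and let $P_X$ be uniform on $M$ inputs, denoted $[M]$. For each input, independently draw $\theta(x)\sim\mathrm{Bernoulli}(b/B)$ and $\zeta(x)\sim\mathrm{Unif}(0,1)$. The label of $x$ is $T\theta(x)+\zeta(x)$. Every fitted predictor will be $0$.

(b) *Designs.* For $A\subseteq[M]$, let $w_A$ equal $\min\{B,M/|A|\}$ on $A$, and let it equal, off $A$, the constant that makes it a density. Then $w_A\le B$, and $w_AP_X$ gives $A$ mass $\min\{1,B|A|/M\}$.

(c) *Inclusion probabilities.* Define

$$p_1=\frac ab,\quad p_0=\frac{1-a}r,\qquad p_1'=\frac1{2b},\quad p_0'=\frac1{2r}.$$

All four lie in $(0,1)$, and $\mathbb E\,p_{\theta(x)}=\mathbb E\,p'_{\theta(x)}=1/B$. For $V\subseteq[M]$, let $\pi_V$ be the law of a random set that contains each $x$ independently, with probability $p_{\theta(x)}$ if $x\in V$ and $p'_{\theta(x)}$ otherwise.

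(d) *Black boxes.* For a dataset $D$, let $V(D)$ be the set of inputs in $[M]$ that occur in $D$ with their correct label.

- In **world 0**, draw one set $A\sim\pi_{[M]}$ and return $w_A$ on every dataset.
- In **world 1**, draw i.i.d. standard exponentials $\xi_A$ for $A\subseteq[M]$. On dataset $D$ return $w_{A(D)}$, where $A(D)=\arg\min_A\xi_A/\pi_{V(D)}(A)$.

If the method is not a leave-one-out method, modify both black boxes to return $w\equiv1$ whenever $|V(D)|<n-1$.

Once the draws in (a) and (d) are fixed, each world is an FCS instance with a deterministic symmetric black box and $w\le B$. In particular, the average miscoverage in world 1 is at most $\alpha$. World 0 is static without the modification. With it, world 0 is quiet for $M\ge n^3$, because the training inputs are then distinct with probability at least $1-1/n$.

**Step 1: The two worlds look the same before refitting.** Condition on distinct training inputs, an event whose probability tends to one as $M\to\infty$. Let $V$ be their set. From now on, $A$ denotes the set used by the full fit.

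The training data determine $\theta$ on $V$ and leave it i.i.d. off $V$. So in both worlds, given $Z_{1:n}$, the set $A$ contains each $x$ independently, with probability $p_{\theta(x)}$ on $V$ and $1/B$ off $V$. In world 1 this uses the first claim of Lemma A.2. It follows that

$$O=(Z_{1:n},\ A,\ X_{n+1},\ \text{the method's random seed})$$

has the same law in both worlds.

Simulate the method from $O$. Answer $w_A$ to each call that contains at least $n-1$ of the training pairs, and $w\equiv1$ to every other call. Let $C(O)$ be the output. Let $S(O)$ be the set of $j$ for which some call contains every training pair except $Z_j$. Then $|S(O)|\le K$.

The values of $\zeta$ off $V$ are continuous and independent of $O$. Hence, almost surely, no simulated call contains a correctly labeled input outside $V$. The real run therefore agrees with the simulation in world 0. In world 1 it agrees on the event

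$$G=\{A(Z_{-j})=A\text{ for all }j\in S(O)\}.$$

**Step 2: In world 1, $\mathbb P(G\mid\theta,O)\ge2/\Gamma$.** Given $\theta$ and $O$, the set $S(O)$ is fixed, and the clocks are conditioned only on $A(Z_{1:n})=A$. Apply Lemma A.2 with $\pi_0=\pi_V$ and the laws $\pi_{V\setminus\{X_j\}}$, $j\in S(O)$.

Each of these laws differs from $\pi_V$ in one coordinate. Define the odds ratios $\omega_t=p_t'(1-p_t)/\big(p_t(1-p_t')\big)$ for $t\in\{0,1\}$. The term for $j$ in Lemma A.2 equals

$$\omega_{\theta(X_j)}\ \text{ if }X_j\in A'\setminus A,\qquad1/\omega_{\theta(X_j)}\ \text{ if }X_j\in A\setminus A',\qquad1\ \text{ otherwise.}$$

Since $a\le1/2$,

$$\omega_1=\frac{b-a}{2a(b-1/2)}\ge1,\qquad1\le\frac1{\omega_0}\le2+\frac1{r-1}.$$

So the maximum in Lemma A.2 is at most $2+1/(r-1)+\omega_1\mathbb 1_E$, where $E$ is the event that $A'$ contains some $X_j$ with $j\in S(O)$ and $\theta(X_j)=1$. Under $A'\sim\pi_V$,

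$$\mathbb P(E)\le1-(1-a/b)^K\le1-e^{-aK/(b-a)}\le\frac B{b-a}\big(1-e^{-aK/B}\big).$$

The last step uses concavity of $1-e^{-u}$ and $B\ge b-a$. Therefore

$$\frac1{\mathbb P(G\mid\theta,O)}\le2+\frac1{r-1}+\frac{B}{2(b-1/2)}\,\Phi_K(a)=\frac\Gamma2.$$

**Step 3: Applying validity.** Let $J=\{X_{n+1}\in A\setminus V\}$, which is determined by $O$. As $M\to\infty$, $|A|/M\to1/B$ in probability, and the design gives $V$ mass at most $nB/M$. Hence $\mathbb P(J)\to1$.

On $J$, Bayes' rule in world 1 gives

$$\mathbb P\{\theta(X_{n+1})=1\mid O\}=\frac{(b/B)\,p_1'}{1/B}=\frac12.$$

When $\theta(X_{n+1})=1$, the test label exceeds $T$. It is then missed if $G$ holds and $C(O)\subseteq[-T,T]$. By Step 2,

$$\alpha+o(1)\ge\frac12\cdot\frac2\Gamma\cdot\mathbb P\big\{J,\ C(O)\subseteq[-T,T]\big\}.$$

By Step 1, $\mathbb P\{\widehat C\subseteq[-T,T]\}\le\alpha\Gamma+o(1)$ on average over world 0.

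In world 0, the law of large numbers shows that the mass of $\{\theta=1\}$ under $w_AP_X$ tends to $bp_1=a$ in probability. Run the whole construction with a parameter slightly below $a$, which changes $\Gamma$ arbitrarily little. Then this mass is at most $a$ with probability tending to one, and whenever it is, $C_a^*\subseteq[-1,1]$. For large $M$, some such realization of world 0 has $\mathbb P\{\widehat C\subseteq[-T,T]\}\le\alpha\Gamma+\epsilon$. ∎

### A.6. Proof of Corollary 5.2

The function $f(c)=(1-e^{-\kappa c})/c$ is strictly decreasing on $(0,\infty)$. It exceeds one for $c<\psi(\kappa)$ and is below one for $c>\psi(\kappa)$.

Suppose $c>\psi(\kappa)$. Apply Theorem 5.1 with $a=c\alpha$, $r=\sqrt B$, $T=1$ and $\epsilon\to0$. Then $\alpha\Gamma\to f(c)<1$, so $c$ is not attained.

Suppose $c<c'<\psi(\kappa)$. Since $B\to\infty$ and $\alpha n/B\to\infty$, we can choose $L\le n/B$ with $\alpha L\to\infty$ and $\alpha L=o(B)$. Take $\tau=0$, $k=\lfloor c'\alpha L\rfloor$ and $K_0=K-2L$. Then $\alpha\Phi_{K_0}(k/L)\to f(c')>1$, so audited KLOO is eventually $(\alpha,B)$-valid by Theorem 4.2. Apply Proposition 4.3 with $a'=c\alpha$, $\epsilon=0$, $\delta=1/n$ and a fixed $\gamma\in(0,1-c/c')$. Since $k\to\infty$, the method attains $c$.

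For the second part, take $\tau=0$, $K_0=0$, $L=\lfloor\min\{K/2,n/B\}\rfloor$ and $k=\lfloor\alpha L\rfloor$. The SCS statement of Theorem 4.2 gives coverage $1-\alpha$. Since $k\to\infty$, Proposition 4.3 shows that every $c<1$ is attained. ∎
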